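\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\was}{\mathcal{W}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A barrier for JKO splitting schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Many Langevin samplers split the gradient flow of the relative entropy into Gaussian convolutions and proximal steps. We ask how much can be gained by splitting more cleverly. The schemes we consider start at the mode and compose independent isotropic Gaussian steps with relaxed proximal steps, exact flows and dilations. The schedule may be tuned to the target, but does not react to the trajectory. The potentials are $\|z\|^2/2+g(z)$ on $\R^d$, with $g$ convex, $L$-Lipschitz and minimized at the origin, and they stay within $d$ of their minimum on some unit cube. For $\sqrt d\le L\le\infty$ and $1\le\varepsilon\le c\sqrt d$, we show that the best scheme needs $\Theta(\min\{L^2/\varepsilon^2,d^2/\varepsilon^4\})$ Gaussian steps in the worst case to reach a $2$-Wasserstein error of $\varepsilon$. The plain proximal Langevin algorithm with decreasing step-sizes attains this rate. A smoothed version of our example forces $\Omega(\kappa)$ steps at condition number $\kappa$, provided $d\ge\sqrt\kappa$.
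\end{abstract}

\section{Introduction}

In this paper, we study how far operator splitting can be pushed as a way of designing samplers for non-smooth log-concave distributions. Our starting point is \citet{bernton2018}, who identified the proximal Langevin algorithm as a splitting scheme for the Wasserstein gradient flow of \citet{jko1998}, and bounded its complexity. He closed by suggesting that other splittings, and second-order variants of the JKO scheme such as that of \citet{legendre2017}, might lead to new samplers. We construct a target on which a large family of such schemes is slow, however their coefficients are chosen. Over a wide range of accuracies, the resulting lower bound is matched by the original algorithm.

To describe the problem, let $\pi(z)=Z^{-1}e^{-V(z)}$ on $\R^d$, where
\begin{equation}\label{eq:V}
V=f+g,\qquad f(z)=\tfrac12\|z\|^2,\qquad g\text{ convex and lower semi-continuous},\qquad g\ge g(0)=0 .
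\end{equation}
Observed after its proximal steps, the proximal Langevin algorithm \citep{pereyra2016} reads
\begin{equation}\label{eq:pla}
X^j=\prox_V^{h_j}\big(X^{j-1}+\sqrt{2h_j}\,\xi_j\big),
\end{equation}
with step-sizes $h_j>0$ and independent $\xi_j\sim\mathcal N(0,\mathcal I_d)$. If $g$ is $L$-Lipschitz, the analysis of \citet{bernton2018} gives a $2$-Wasserstein error of $\varepsilon$ after $d/\varepsilon^2+dL^2/\varepsilon^4$ iterations, up to log-terms. In his main example, the $\ell_1$ penalty, $L=\sqrt d$ and the count is $d^2/\varepsilon^4$.

Upper bounds have since improved. \citet{dmm2019} obtained $(d+L^2)/\varepsilon^2$, up to log-terms, for a forward-backward variant, and \citet{salim2020} replaced the Lipschitz condition by Sobolev regularity of $\pi$. For hard constraints, \citet{lehec2023} built on \citet{bubeck2018} to obtain about $d^3/\varepsilon^4$ projected steps, when the domain contains a unit ball and the remaining parameters are of constant order. More recently, \citet{pedrotti2026} proved that the Unadjusted Langevin Algorithm has first-order bias on smooth strongly convex potentials. \citet{xin2026} reached a nearly linear dependence on $1/\varepsilon$ for Lipschitz $g$ and $\varepsilon\le1$, with a prefactor of at least $L^2$.

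Less is known about what splitting cannot do. The classical barrier of \citet{sheng1989} and \citet{suzuki1991} limits splittings with positive coefficients to order two, which leaves much room below the rates above. The lower bounds of \citet{chen2026} and \citet{bourabee2026} concern particular integrators on smooth potentials. The query lower bounds of \citet{chewi2023} apply to all first-order algorithms, but grow at most like the square root of the condition number. We know of no earlier polynomial lower bound that holds for all proximal splitting schemes and all schedules at once.

Our main result is such a bound, for the schemes defined in Section \ref{sec:schemes}. Among the potentials \eqref{eq:V} that are at most $d$ on some unit cube, it shows that the optimal number of steps is
\[
\Theta\big(\min\{L^2/\varepsilon^2,\ d^2/\varepsilon^4\}\big)\qquad\text{for }\sqrt d\le L\le\infty,\quad 1\le\varepsilon\le c\sqrt d .
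\]
Thus, for $L=\sqrt d$, Bernton's rate can be lowered to $d/\varepsilon^2$ and no further. If the Lipschitz assumption is dropped, then $d^2/\varepsilon^4$ remains valid and is optimal. Since $\was_2^2$ is additive over product measures, the range of $\varepsilon$ corresponds to errors per coordinate between $d^{-1/2}$ and a constant. We do not determine the optimal rate as $\varepsilon\to0$ in fixed dimension.

After fixing notation in Section \ref{sec:notation}, we define splitting schemes in Section \ref{sec:schemes} and construct the hard target in Section \ref{sec:example}. Section \ref{sec:results} states the bounds and turns them into rates, and Section \ref{sec:conclusion} discusses what remains open. The two theorems are proved in the Appendix.

\subsection{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$-norm. The parts $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$ are taken coordinatewise for vectors. The $2$-Wasserstein distance is $\was_2$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The entropy is $\mathcal H(\rho)=\int\log\rho\,d\rho$, the potential energy is $\mathcal V(\rho)=\int V d\rho$, and $\phi_t$ is the density of $\mathcal N(0,2t\mathcal I_d)$.

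For convex $U$ and $h>0$, the Moreau--Yosida regularization is
\[
M_U^h(z)=\min_w\Big\{U(w)+\frac1{2h}\|w-z\|^2\Big\},
\]
and $\prox_U^h(z)$ is the minimizer. We set $M_U^0=U$. The following facts are standard \citep{bauschke2017}. The gradient $\nabla M_U^h=(\Id-\prox_U^h)/h$ is $1/h$-Lipschitz, and $\partial_hM_U^h=-\frac12\|\nabla M_U^h\|^2$. If $U$ is $L$-Lipschitz, then $0\le U-M_U^h\le hL^2/2$. For $V$ as in \eqref{eq:V} and $\gamma\ge0$,
\begin{equation}\label{eq:proxrules}
\prox_V^h(z)=\prox_g^{h/(1+h)}\Big(\frac z{1+h}\Big),\qquad
\prox^h_{M_U^\gamma}=\Id+\frac h{h+\gamma}\big(\prox_U^{h+\gamma}-\Id\big).
\end{equation}
For finite convex $U$, the flow of $\dot z\in-\partial U(z)$ is given by $T_t^U=\lim_{N\to\infty}(\prox_U^{t/N})^N$ \citep{brezis1973}.

Let $\mathcal C(d,L)$ be the set of potentials \eqref{eq:V} such that $g$ is $L$-Lipschitz and $V\le d$ on some cube of side one. For $L=\infty$ there is no Lipschitz condition, and $g$ may take the value $+\infty$. The condition on the cube excludes targets that are hard merely because they are thin. It holds automatically when $L\le\sqrt d$, with the cube $[-\frac12,\frac12]^d$.

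\section{Operator splitting}\label{sec:schemes}

The relative entropy with respect to $\pi$ is, up to a constant, the sum of $\mathcal H$ and the potential energies of $f$ and $g$. The gradient flow of $\mathcal H$ adds Gaussian noise to a particle. The flow of a potential energy moves it by the map $T_t$, and the corresponding JKO step moves it by the proximal map \citep{ags2005,bernton2018}. A splitting scheme strings these operations together.

\subsection{The family of schemes}

A \emph{potential step} for $V=f+g$ is any finite composition of maps of the following kinds:
\begin{enumerate}
\item[(i)] dilations $z\mapsto\alpha z$, with $\alpha>0$;
\item[(ii)] relaxed proximal steps $\Id+\omega(\prox_g^a-\Id)$, with $a>0$ and $0\le\omega\le2$;
\item[(iii)] the exact flows $T_t^g$ and $T_t^V$, with $t>0$, when $g$ is finite.
\end{enumerate}
Dilations include the flow of $f$ in either direction of time, its implicit Euler steps, and its explicit Euler steps of length less than one.

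A \emph{splitting scheme with $n$ heat steps} outputs the law of $X^n$, where
\begin{equation}\label{eq:scheme}
X^0=0,\qquad X^j=\Psi_j\big(X^{j-1}+\zeta_j\big),\quad j=1,\dots,n .
\end{equation}
Here the $\Psi_j$ are potential steps and the $\zeta_j\sim\mathcal N(0,\sigma_j^2\mathcal I_d)$ are independent. A centered isotropic Gaussian initial distribution costs one heat step. We say that the scheme has \emph{shared noise} if instead the $\zeta_j$ are centered and jointly Gaussian, with $\mathrm{Cov}(\zeta_i,\zeta_j)=\Sigma_{ij}\mathcal I_d$ and all $\Sigma_{ij}\ge0$.

The coefficients may depend on $V$ in any way. They may also be drawn at random before the run, in which case the description above applies conditionally on them. We impose no consistency condition, and only the heat steps are counted.

\subsection{Examples}

By \eqref{eq:proxrules}, algorithm \eqref{eq:pla} started at the origin is a splitting scheme for any step-sizes. So are the Lie--Trotter and Strang compositions of the exact flows \citep{holden2010}, as well as the forward-backward and projected Langevin algorithms with steps less than one.

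Taking $\omega<1$ gives a gradient step on $M_g^a$, as in the algorithm of \citet{dmp2018}. Taking $\omega=2$ gives the implicit midpoint rule for $g$, which is the particle form of the step of \citet{legendre2017}. When $g$ encodes a constraint, this is the reflection used by \citet{bossy2004}. Shared noise allows one Gaussian vector to be spread over neighboring steps, as done by \citet{leimkuhler2013} and \citet{klatzer2024}.

\section{A potential with a hidden drift}\label{sec:example}

For an integer $k\ge1$ and $(x,x',y)\in\R\times\R\times\R^k$, let
\begin{equation}\label{eq:gk}
g_k(x,x',y)=\big(k\|y_-\|-x\big)_++(-x')_+ .
\end{equation}
This function is convex, positively homogeneous and $\sqrt{k^2+2}$-Lipschitz, and it vanishes on the positive orthant. Given $m\ge1$ and $d\ge m(k+2)$, let $g_{k,m}$ be the sum of $m$ copies of $g_k$ acting on disjoint blocks of coordinates of $\R^d$. For $\gamma\ge0$, define
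\begin{equation}\label{eq:hard}
V_{k,m}^\gamma=f+M^\gamma_{g_{k,m}} .
\end{equation}
Using the cube $[0,1]^d$, we see that $V^0_{k,m}\in\mathcal C(d,L)$ whenever $L^2\ge m(k^2+2)$. The corresponding target is well rounded: by Lemma \ref{lem:target}, the eigenvalues of its covariance lie between an absolute constant and one.

The following informal picture guides the proof. The coordinates $x$ and $x'$ would be exchangeable were it not for $y$. Raising $x$ by one lets $y$ stray a further $1/k$ out of the orthant. As the orthant has $k$ faces, this changes the available volume by a constant factor, so under $\pi$ the coordinate $x$ is noticeably larger than $x'$.

A splitting scheme feels this effect only when it pushes $y$ back, since a push $u$ raises $x$ by at most $\|u\|/k$. The diffusion pushes a few coordinates at a time, and the lengths of its pushes add up to order $k$. With $n$ equal steps, about $k/\sqrt n$ coordinates leave the orthant together, each by about $1/\sqrt n$. They are pushed back together, and the lengths add up to only $\sqrt k\,n^{1/4}$. The drift of $x$ is therefore missing until $n$ is of order $k^2$.

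Forces that arise from the volume of fast variables are familiar from \citet{fixman1974}, and \citet{li2008} observed that implicit methods can miss the effective dynamics of stiff stochastic systems. In our example no direction is narrow, and the loss comes from simultaneous pushes.

\section{The complexity of splitting}\label{sec:results}

\subsection{Lower and upper bounds}

The first theorem shows that no choice of coefficients recovers the missing drift.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $k,m\ge1$, $d\ge m(k+2)$ and $0\le\gamma\le c/k^2$, and let $\pi$ have potential $V=V_{k,m}^\gamma$. Let $\rho$ be the output of a splitting scheme with $n\le ck^2$ heat steps, or of a scheme with shared noise and $n\log(2k)\le ck^2$. Then
\[
\was_2(\rho,\pi)\ge c\sqrt m\qquad\text{and}\qquad\mathrm{TV}(\rho,\pi)\ge c .
\]
If $\gamma>0$ and $\kappa=1+1/\gamma$, this remains true when the potential steps may also contain gradient steps $\Id-h\nabla V$ with $0<h\le2/(\kappa+1)$, and midpoint steps $2\,\prox_V^{h/2}-\Id$ with $0<h\le2/\sqrt\kappa$.
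\end{theorem}

In the other direction, the simplest scheme suffices.

\begin{theorem}\label{thm:upper}
Let $V\in\mathcal C(d,L)$, and let $\rho^n$ be the law of $X^n$ in \eqref{eq:pla}, with $X^0=0$ and $h_j=2/j$. For every $n\ge1$,
\[
\was_2^2(\rho^n,\pi)\le\min\Big\{\frac{18(d+L^2)}n,\ \frac{93\,d}{\sqrt n}\Big\}.
\]
\end{theorem}

The first of these two bounds is essentially due to \citet{dmm2019}. We prove both, since they follow from the same inequality and we need them without log-terms.

\subsection{Explicit rates}

Let $N(d,L,\varepsilon)$ be the smallest $n$ such that every $V\in\mathcal C(d,L)$ admits a splitting scheme with at most $n$ heat steps and $\was_2(\rho,\pi)\le\varepsilon$.

\begin{corollary}\label{cor:rate}
There are absolute constants $c_1,C_1>0$ such that, for $\sqrt d\le L\le\infty$ and $1\le\varepsilon\le c_1\sqrt d$,
\[
c_1\min\Big\{\frac{L^2}{\varepsilon^2},\frac{d^2}{\varepsilon^4}\Big\}\le N(d,L,\varepsilon)\le C_1\min\Big\{\frac{L^2}{\varepsilon^2},\frac{d^2}{\varepsilon^4}\Big\}.
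\]
If shared noise is allowed, the lower bound holds after division by $\log(2d)$.
\end{corollary}

The upper bound is immediate from Theorem \ref{thm:upper}. For the lower bound, take
\[
m=\lfloor\varepsilon^2/c^2\rfloor+1,\qquad k=\Big\lfloor\min\Big\{\frac L{\sqrt{3m}},\frac d{3m}\Big\}\Big\rfloor .
\]
Then $c\sqrt m>\varepsilon$ and $m\le2\varepsilon^2/c^2$. If $c_1\le c/\sqrt6$, we have $3m\le d\le L^2$. Hence $k\ge1$, and $k$ is at least half the displayed minimum. Moreover, $m(k+2)\le3mk\le d$ and $m(k^2+2)\le3mk^2\le L^2$, so that $V^0_{k,m}\in\mathcal C(d,L)$. Theorem \ref{thm:lower} gives $N(d,L,\varepsilon)>ck^2$, or $ck^2/\log(2k)$ with shared noise, as required.

The result can also be read as an order barrier. Consider the error per coordinate $\was_2(\rho,\pi)/\sqrt d$ of the best scheme with $n$ heat steps, in the worst case over all $d$ and all potentials in a class. It is of order $n^{-1/2}$ for the classes $\mathcal C(d,\sqrt d)$, and of order $n^{-1/4}$ for the classes $\mathcal C(d,\infty)$. For the lower bounds, take $m=1$ and $k=\lceil\sqrt{n/c}\,\rceil$, with $d=k^2+2$ and $d=k+2$ respectively. Uniformly in the dimension, the classical limit of order two is thus replaced by $1/2$ and $1/4$.

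Finally, smoothness does not remove the obstruction.

\begin{corollary}\label{cor:smooth}
There are absolute constants $c_2,C_2>0$ such that the following holds for $\kappa\ge C_2$ and $d\ge\sqrt\kappa$. For some $1$-strongly convex $V$ with $\kappa$-Lipschitz gradient, every scheme covered by Theorem \ref{thm:lower} needs at least $c_2\kappa$ heat steps to achieve $\was_2(\rho,\pi)\le c_2\sqrt d\,\kappa^{-1/4}$. With shared noise, it needs at least $c_2\kappa/\log\kappa$.
\end{corollary}

Indeed, take $\gamma=1/(\kappa-1)$, $k=\lfloor\sqrt{c(\kappa-1)}\rfloor$ and $m=\lfloor d/(k+2)\rfloor$. For large $\kappa$ we have $3\le k+2\le\sqrt\kappa$, so that $m\ge d/(2\sqrt\kappa)$, and Theorem \ref{thm:lower} applies.

This covers the implicit midpoint sampler of \citet{klatzer2024} for all step-sizes up to and including $2/\sqrt\kappa$. At that step-size, the sampler approaches its invariant law in about $\sqrt\kappa$ iterations, and that law is exact for Gaussian targets. Corollary \ref{cor:smooth} shows that convergence to $\pi$ itself is not accelerated in this way for general targets.

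\section{Conclusion}\label{sec:conclusion}

For the potentials and accuracies of Corollary \ref{cor:rate}, we have shown that proximal Langevin Monte Carlo is a worst-case optimal splitting scheme, up to a constant that we have not tried to optimize. Symmetric compositions, over-relaxation, exact flows and random schedules cannot change its rate, and shared noise can save at most a logarithm. This is a statement about classes of potentials, and a particular penalty such as $\|z\|_1$ may well be easier.

The proof also indicates where to look for faster samplers. It does not apply to methods with momentum or memory, including BDF2, nor to Metropolis corrections, anisotropic noise, explicit subgradient steps, or schedules that react to the trajectory. Within the family studied here, the main open question is the optimal rate for $\varepsilon<1$, where the formal order of a scheme may begin to matter.

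\appendix

\section{Proof of the lower bound}

We first show that all potential steps act on a block in the same restricted way. We then bound the total length of the pushes received by $y$, and compute the asymmetry between $x$ and $x'$ under the target. Together, these facts yield one test function that separates $\pi$ from the outputs of all short schemes.

Call a map $\Phi$ on $\R\times\R\times\R^k$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Phi(x,x',y)=\big(R(x)+e,\ R(x'),\ y+\tau y_-\big),\qquad 0\le\tau\le2,\qquad |e|\le\frac{\tau\|y_-\|}k,
\end{equation}
where $R:\R\to\R$ is a fixed $1$-Lipschitz function, and the scalars $\tau$ and $e$ are Borel functions of $(x,x',y)$. We will repeatedly use that
\begin{equation}\label{eq:neg}
(y+\tau y_-)_-=(1-\tau)_+\,y_-\qquad\text{and}\qquad\tau\le2\big(1-(1-\tau)_+\big).
\end{equation}

\begin{lemma}[Structure of potential steps]\label{lem:structure}
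Let $V=V^\gamma_{k,m}$. Every potential step, possibly containing the additional steps allowed in Theorem \ref{thm:lower}, acts separately on each block as $\alpha\Phi$, with $\alpha>0$ and $\Phi$ admissible.
\end{lemma}

\begin{proof}
The potential is a sum over blocks, so it suffices to treat one block. We begin with a relaxed proximal step for $g_k$. Observe that
\[
\big(k\|y_-\|-x\big)_+=\max_{(p,q)\in K}\,\big(-px-q^\top y\big),\qquad K=\{(p,q):q\ge0,\ \|q\|\le kp\le k\}.
\]
Write $(v_x,v_{x'},v_y)=\prox_{g_k}^a(x,x',y)-(x,x',y)$. By Moreau's decomposition, $(v_x,v_y)$ is the projection of $(-x,-y)$ onto $aK$. With $v_x$ held fixed, $v_y$ is therefore the projection of $-y$ onto $\{q\ge0:\|q\|\le kv_x\}$, which equals $\theta y_-$ for some $\theta\in[0,1]$. With $v_y$ held fixed, $v_x$ is the projection of $-x$ onto $[\|v_y\|/k,a]$. Similarly, $v_{x'}=P(-x')$, where $P$ is the projection onto $[0,a]$. In particular,
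\[
0\le v_x-P(-x)\le\|v_y\|/k .
\]
The function $R(t)=t+\omega P(-t)$ has slopes $1$ and $1-\omega$, so it is $1$-Lipschitz for $\omega\in[0,2]$. Hence $\Id+\omega(\prox_{g_k}^a-\Id)$ is admissible, with $\tau=\omega\theta$.

Next, we check that admissible maps are closed under three operations. By \eqref{eq:neg}, a composition $\Phi_2\circ\Phi_1$ satisfies \eqref{eq:adm} with
\[
R=R_2\circ R_1,\qquad\tau=\tau_1+\tau_2(1-\tau_1)_+\le2,\qquad|e|\le|e_1|+|e_2|\le\tau\|y_-\|/k .
\]
A conjugate $z\mapsto\alpha\Phi(z/\alpha)$ is admissible, with $R$ replaced by $\alpha R(\cdot/\alpha)$. A pointwise limit of admissible maps is admissible, because $R$, $\tau y_-$ and $e$ all converge. The first two properties imply that maps of the form $\alpha\Phi$ are closed under composition, with the factors $\alpha$ multiplying.

By \eqref{eq:proxrules}, a relaxed proximal step for $M^\gamma_{g_k}$ is also one for $g_k$. It is therefore admissible, and by passing to the limit so is the flow of $M_{g_k}^\gamma$. Again by \eqref{eq:proxrules}, $(\prox_V^{t/N})^N$ is $(1+t/N)^{-N}$ times an admissible map. It follows that $e^tT_t^V$ is admissible.

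It remains to treat the additional steps, for which $\gamma>0$. The gradient step is
\[
\Id-h\nabla V=(1-h)\big[\Id+\omega(\prox_{g_k}^\gamma-\Id)\big],\qquad\omega=\frac h{\gamma(1-h)},
\]
and $h\le2/(\kappa+1)$ gives $h<1$ and $\omega\le2$. For the midpoint step, put $a=h/2<1$ and $b=a+\gamma(1+a)$. Homogeneity of $g_k$ gives $\prox_{g_k}^{t}(\alpha z)=\alpha\,\prox_{g_k}^{t/\alpha}(z)$, so \eqref{eq:proxrules} yields
\[
2\,\prox_V^a-\Id=\frac{1-a}{1+a}\big[\Id+\omega(\prox_{g_k}^b-\Id)\big],\qquad\omega=\frac{2a}{b(1-a)} .
\]
Here $\omega\le2$ is equivalent to $a^2\le\gamma/(1+\gamma)=1/\kappa$.
\end{proof}

Now fix a scheme with non-random coefficients, and restrict it to one block, on which $\Psi_j=\alpha_j\Phi_j$. Multiply $X^j$ by $\prod_{l>j}\alpha_l$. This leaves the output unchanged, conjugates each $\Phi_j$ by a dilation, and multiplies each $\zeta_j$ by a positive number. We may therefore assume that
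\begin{equation}\label{eq:normal}
(x_j,x_j',y_j)=\Phi_j\big((x_{j-1},x_{j-1}',y_{j-1})+\zeta_j\big),\qquad(x_0,x_0',y_0)=0,
\end{equation}
with admissible $\Phi_j$, and with noise $\zeta_j=(\zeta_j^x,\zeta_j^{x'},\zeta_j^y)$ of the same type as before. Let $s^2$ be the variance of one coordinate of $\zeta_1+\dots+\zeta_n$. With $\tau_j$ the value of $\tau$ at step $j$, define
\[
\hat y_j=y_{j-1}+\zeta_j^y,\qquad u_j=y_j-\hat y_j=\tau_j(\hat y_j)_-\ge0,\qquad U=\sum_{j=1}^n\|u_j\| .
\]
If $s=0$, the scheme stays at the origin and $U=0$, so we assume that $s>0$ in the next two proofs. By \eqref{eq:neg}, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:drop}
\|u_j\|_p\le2\big(\|(\hat y_j)_-\|_p-\|(y_j)_-\|_p\big).
\end{equation}

\begin{lemma}[Total push]\label{lem:push}
If the $\zeta_j$ are independent, then $\E U\le13\,s\sqrt k\,n^{1/4}$.
\end{lemma}

\begin{proof}
Realize the $\zeta_j$ as the increments of a standard Brownian motion $B$ over a partition $0=t_0\le\dots\le t_n=s^2$. For $t\in[t_{j-1},t_j)$, put $Y_t=y_{j-1}+B^y_t-B^y_{t_{j-1}}$. The vector $y_{j-1}$ is independent of the later increments. Hence, for any $D:\R^k\to\R$ with Lipschitz gradient, the heat equation gives
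\begin{equation}\label{eq:heat}
\sum_{j=1}^n\E\big[D(\hat y_j)-D(y_{j-1})\big]=\frac12\,\E\int_0^{s^2}\Delta D(Y_t)\,dt .
\end{equation}

We first bound the time spent near the faces of the orthant. For $r>0$, let
\[
G(y)=\sum_{i=1}^k\frac1{(y^i)^2+r^2},
\]
where superscripts denote coordinates. Let $A:\R\to\R$ satisfy $A'(t)=\int_{-\infty}^t(v^2+r^2)^{-1}dv$, so that $0<A'<4/r$. Since $u_j\ge0$, we have $A(\hat y_j^i)\le A(y_j^i)$. Since $|y_j^i|\le|\hat y_j^i|$, induction gives $\E(y_n^i)^2\le s^2$. Applying \eqref{eq:heat} to $\sum_iA(y^i)$, we find
\begin{equation}\label{eq:occupation}
\E\int_0^{s^2}G(Y_t)\,dt\le2\sum_{i=1}^k\E\big[A(y_n^i)-A(0)\big]\le\frac{8ks}r .
\end{equation}

Now let $\beta>0$ and $D(y)=(\|y_-\|^2+\beta^2)^{1/2}$. This function has a Lipschitz gradient. Almost everywhere, $\Delta D\le\nu/D$, where $\nu(y)$ is the number of negative coordinates of $y$. The Cauchy--Schwarz inequality over those coordinates gives $\nu^2\le(\|y_-\|^2+\nu r^2)G$, and hence $\nu\le\|y_-\|\sqrt G+r^2G$. Thus
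\[
\Delta D\le\sqrt G+r^2G/\beta .
\]
By \eqref{eq:drop} and $\|y_-\|\le D(y)\le\|y_-\|+\beta$, we have $\|u_j\|\le2(D(\hat y_j)-D(y_j)+\beta)$. Sum over $j$ and use $D(y_n)\ge D(y_0)$. Then \eqref{eq:heat}, \eqref{eq:occupation} and the Cauchy--Schwarz inequality give
\[
\E U\le2n\beta+\E\int_0^{s^2}\Delta D(Y_t)\,dt\le2n\beta+s\sqrt{\frac{8ks}r}+\frac{8ksr}\beta .
\]
With $r=sn^{-1/2}$ and $\beta=s\sqrt k\,n^{-3/4}$, the right-hand side is $(10+\sqrt8)\,s\sqrt k\,n^{1/4}$.
\end{proof}

\begin{lemma}[Total push with shared noise]\label{lem:shared}
With shared noise, $\E U\le3\,s\sqrt k\,(n\log(2k))^{1/4}$.
\end{lemma}

\begin{proof}
Fix a coordinate of $y$. Let $S_j$ and $P_j$ be the sums of its first $j$ noise increments and pushes, respectively. If the $j$th push is positive, then
\[
P_j\le P_{j-1}+2(-S_j-P_{j-1})\le-2S_j .
\]
Consequently, $P_n\le2\max_{0\le j\le n}(-S_j)$. As the increments are non-negatively correlated, we have $\Var(S_j-S_i)\le\Var S_j-\Var S_i$ for $i\le j$. The Sudakov--Fernique comparison with a Brownian motion observed at the times $\Var S_j$ gives $\E\max_j(-S_j)\le s$. Hence $\E\sum_j\|u_j\|_1\le2ks$.

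Next, $\|(\hat y_j)_-\|_\infty\le\|(y_{j-1})_-\|_\infty+\|\zeta_j^y\|_\infty$, so \eqref{eq:drop} telescopes to $\sum_j\|u_j\|_\infty\le2\sum_j\|\zeta_j^y\|_\infty$. We have $\E\|\zeta_j^y\|_\infty\le\sqrt{2\Sigma_{jj}\log(2k)}$ and $\sum_j\Sigma_{jj}\le s^2$. Therefore
\[
\E\sum_j\|u_j\|_\infty\le2s\sqrt{2n\log(2k)} .
\]
The claim follows from $\|u_j\|^2\le\|u_j\|_1\|u_j\|_\infty$ and the Cauchy--Schwarz inequality.
\end{proof}

We turn to the target. Let $\pi_k\propto e^{-f-g_k}$ be the law of one block when $\gamma=0$, and let $\chi(t)=\min\{t_+,1\}$.

\begin{lemma}[Asymmetry of the target]\label{lem:target}
There is an absolute constant $c_0\in(0,1]$ such that, for all $k\ge1$ and $(x,x',y)\sim\pi_k$,
\[
\E\big[\chi(x)-\chi(x')\big]\ge c_0,\qquad\E(y^1)_+\le1,\qquad c_0\mathcal I_{k+2}\preceq\mathrm{Cov}(\pi_k)\preceq\mathcal I_{k+2}.
\]
\end{lemma}

\begin{proof}
The density of $x'$ is $p(t)\propto\exp(-t^2/2-t_-)$, which does not depend on $k$. The density of $x$ is proportional to $p(t)\psi(t_+)$, where
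\[
\psi(t)=2^k\,\E e^{-(k\|\xi_-\|-t)_+}=\sum_{j=0}^k\binom kj\E e^{-(kQ_j-t)_+}.
\]
Here $\xi\sim\mathcal N(0,\mathcal I_k)$, and $Q_j$ is the norm of a standard Gaussian vector in $\R^j$, with $Q_0=0$. Each term is non-decreasing in $t$, and $\psi(t)\le e^t\psi(0)$ for $t\ge0$.

For $j\ge1$, the density of $Q_j$ at $v$ is at most $v^{j-1}/(2^{j/2-1}\Gamma(j/2))$. Using $\binom kj\le k^j/j!$ and $\Gamma\ge0.88$, we obtain
\[
\psi(0)\le\sum_{j\ge0}\frac1{2^{j/2}\,\Gamma(j/2+1)}\le4 .
\]
The density of $Q_1$ is at least $0.48$ on $[0,1]$. The term $j=1$ therefore gives
\[
\psi(1)-\psi(0)\ge0.48\,k\int_0^{1/k}(1-e^{-kv})\,dv=\frac{0.48}e\ge\frac16 .
\]
Let $T,T'$ be independent with density $p$. Since $\chi$ and $\psi$ are non-decreasing,
\[
\E\big[\chi(x)-\chi(x')\big]=\frac{\E\big[(\chi(T)-\chi(T'))(\psi(T_+)-\psi(T'_+))\big]}{2\,\E\psi(T_+)}\ge\frac{\mathbb P(T\ge1)\,\mathbb P(T\le0)}{24\,\E e^{T_+}},
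\]
which is a positive absolute constant.

On $\{y^1>0\}$, the function $g_k$ does not depend on $y^1$. Conditionally on this event $y^1$ is half-normal, and so $\E(y^1)_+\le1$.

Finally, the positive orthant has $\pi_k$-probability $\mathbb P(T\ge0)^2/\E\psi(T_+)$, which is bounded below by an absolute constant. Conditionally on the orthant, the coordinates are independent and half-normal. This gives the lower bound on the covariance, after decreasing $c_0$ if necessary. The upper bound is the Brascamp--Lieb inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $\delta=c_0/14$ and $c=(\delta/13)^4$, and define
\[
F(x,x',y)=\chi(x)-\chi(x')-7\chi(\delta y^1).
\]
This function is $2$-Lipschitz and takes values in $[-8,1]$.

We claim that $F$ has non-positive mean on each block of the output. By conditioning, we may assume that the coefficients are not random, and hence that the block evolves according to \eqref{eq:normal}. Let $R_j$ be the function associated with $\Phi_j$ in \eqref{eq:adm}, and define
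\[
\bar x_0=0,\qquad\bar x_j=R_j(\bar x_{j-1}+\zeta_j^x).
\]
Then $\bar x_n$ has the same law as $x_n'$. By \eqref{eq:adm},
\[
|x_j-\bar x_j|\le|x_{j-1}-\bar x_{j-1}|+\|u_j\|/k .
\]
Lemma \ref{lem:push} or Lemma \ref{lem:shared}, together with the assumption on $n$, now gives $\E|x_n-\bar x_n|\le\E U/k\le\delta s$. It follows that
\[
\E\big[\chi(x_n)-\chi(x_n')\big]\le\min\{1,\delta s\}.
\]
On the other hand, all pushes are non-negative, so $y_n^1$ is at least the sum of its noise increments. This sum is $\mathcal N(0,s^2)$, and is at least $s$ with probability greater than $1/7$. Hence $7\,\E\chi(\delta y_n^1)\ge\min\{1,\delta s\}$, which proves the claim.

By Lemma \ref{lem:target}, the mean of $F$ under $\pi_k$ is at least $c_0-7\delta=c_0/2$. For $\gamma\le c/k^2$, we have
\[
0\le g_k-M_{g_k}^\gamma\le\gamma(k^2+2)/2\le3c/2 .
\]
The density of a block of $\pi$ is thus at least $e^{-3c/2}\pi_k$, and its total variation distance to $\pi_k$ is at most $3c/2$. So the mean of $F$ on each block of $\pi$ is at least $c_0/2-27c/2\ge c_0/4$.

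Testing with $F$ on one block gives $\mathrm{TV}(\rho,\pi)\ge c_0/36\ge c$. The sum of $F$ over the $m$ blocks is $2\sqrt m$-Lipschitz, and its means under $\pi$ and $\rho$ differ by at least $mc_0/4$. Therefore $\was_2(\rho,\pi)\ge c_0\sqrt m/8\ge c\sqrt m$.
\end{proof}

\section{Proof of the upper bound}

As in \citet{bernton2018} and \citet{dmm2019}, we add the variational inequalities of the two half-steps. We measure the splitting error through the normalizing constant of the regularized potential, which is finite even when $V$ is not. Throughout, $V\in\mathcal C(d,L)$, and
\[
Z_h=\int e^{-M_V^h(z)}dz,\qquad\Lambda(h)=\log(Z_h/Z).
\]

\begin{lemma}[One step]\label{lem:step}
Let $\rho$ have finite second moment, and let $\rho^+=(\prox_V^h)_\#(\phi_h*\rho)$. Then
\[
(1+h)\was_2^2(\rho^+,\pi)\le\was_2^2(\rho,\pi)+2h\Lambda(h).
\]
\end{lemma}

\begin{proof}
Let $\mu=\phi_h*\rho$. The evolution variational inequality for the heat flow, together with the monotonicity of $\mathcal H$ along it \citep[Theorem 11.2.1]{ags2005}, gives
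\[
\was_2^2(\mu,\pi)\le\was_2^2(\rho,\pi)+2h\big[\mathcal H(\pi)-\mathcal H(\mu)\big].
\]
The function minimized by $\prox_V^h(z)$ is $(1+1/h)$-strongly convex. Hence, for all $z$ and $w$,
\[
(1+h)\|\prox_V^h(z)-w\|^2\le\|z-w\|^2+2h\big[V(w)-M_V^h(z)\big].
\]
Integrate this against an optimal coupling of $\mu$ and $\pi$, and add the two inequalities. The result follows from $\mathcal H(\pi)+\mathcal V(\pi)=-\log Z$ and $\mathcal H(\mu)+\int M_V^hd\mu\ge-\log Z_h$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
For all $h>0$, we have $\Lambda(h)\le\min\{(d+L^2)h,\ 8d\sqrt h\}$.
\end{lemma}

\begin{proof}
Write $M=M_V^h$, and let $\E_h$ denote expectation under $Z_h^{-1}e^{-M}$. We have $M(z)\ge\|z\|^2/(2+2h)$, and $\nabla M$ is Lipschitz. This justifies differentiating under the integral and integrating by parts, which give
\[
\Lambda'(h)=\tfrac12\E_h\|\nabla M\|^2,\qquad\E_h\big[(z-z_0)^\top\nabla M(z)\big]=d\quad\text{for all }z_0\in\R^d .
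\]
Moreover, $\Lambda(0+)=0$, because $M_V^h$ increases to $V$ as $h\downarrow0$.

Suppose first that $L<\infty$. With $p=\prox_V^h(z)$, we can write $\nabla M(z)=p+q$ for some $q\in\partial g(p)$. Here $\|q\|\le L$ and $p^\top q\ge g(p)\ge0$. Since $z=p+h\nabla M(z)$, it follows that $z^\top\nabla M(z)\ge\|p\|^2$. Thus $\E_h\|p\|^2\le d$ and $\Lambda'(h)\le d+L^2$.

For the second bound, we use a form of the inequality of \citet{cepa1998}; related estimates appear in \citet{bubeck2018} and \citet{lehec2023}. Choose orthonormal coordinates in which $V\le d$ on $z_0+[-\frac12,\frac12]^d$. Apply convexity of $M$ between $z$ and $z_0+\frac12\mathrm{sign}(\nabla M(z))$. As $0\le M\le V$, this gives
\[
\tfrac12\|\nabla M(z)\|_1\le d+(z-z_0)^\top\nabla M(z),
\]
so that $\E_h\|\nabla M\|_1\le4d$.

Let $q_i=\partial_iM$ and $\tilde q_i=\mathrm{sign}(q_i)(|q_i|-h^{-1/2})_+$. The function $\tilde q_i$ is $1/h$-Lipschitz and vanishes where $|q_i|\le h^{-1/2}$. Integration by parts and Markov's inequality give
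\[
\E_h[q_i\tilde q_i]=\E_h[\partial_i\tilde q_i]\le h^{-1}\,\mathbb P_h\big(|q_i|>h^{-1/2}\big)\le h^{-1/2}\,\E_h|q_i| .
\]
Since $q_i^2\le q_i\tilde q_i+h^{-1/2}|q_i|$, summing over $i$ yields $\E_h\|\nabla M\|^2\le8d/\sqrt h$. Hence $\Lambda'(h)\le4d/\sqrt h$, and both bounds follow by integration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $w_j=\was_2^2(\rho^j,\pi)$, so that $w_0=\int\|z\|^2d\pi$. For $t\in(0,1)$ we have $g(tz)\le g(z)$, and therefore
\[
t^{-d}=Z^{-1}\int e^{-V(tz)}dz\ge\int e^{(1-t^2)\|z\|^2/2}d\pi\ge1+\tfrac12(1-t^2)w_0 .
\]
Letting $t\uparrow1$ shows that $w_0\le d$. Apply Lemma \ref{lem:step} with $h=2/j$ and multiply by $j(j+1)$, to get
\[
(j+1)(j+2)w_j\le j(j+1)w_{j-1}+4(j+1)\Lambda(2/j).
\]
Summing over $j$,
\[
(n+1)(n+2)w_n\le2d+4\sum_{j=1}^n(j+1)\Lambda(2/j).
\]
By Lemma \ref{lem:Lambda}, the last term is at most $16n(d+L^2)$. It is also at most $64\sqrt2\,d(n+1)\sqrt n$, since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. Dividing by $(n+1)(n+2)$ gives the two bounds.
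\end{proof}

\end{document}
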